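# Doubling the Accuracy at Multiple Zeros of Analytic Systems in Banach Spaces at a Cost Subpolynomial in the Multiplicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many evaluations of a real analytic map and of its first derivative are needed to double the number of correct digits of a zero of multiplicity at most $\mu$. The derivative at the zero is Fredholm of index zero, and neither the dimension nor the corank is fixed. First we construct a locally convergent method that asymptotically needs $\exp(O(\sqrt{\log\mu}\,\log\log\mu))$ evaluations per doubling, which is less than any positive power of $\mu$. It works in exact arithmetic, and it is given $\mu$ and a splitting that separates the regular variables. Then we prove that every deterministic method needs $\exp(\Omega((\log\mu)^{1/3}))$ evaluations per doubling in the worst case, which is more than any power of $\log\mu$. The exact exponent, between $1/3$ and $1/2$, is left open.

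**Mathematics Subject Classification:** 65H10, 65J15, 65Y20

**Keywords:** Multiple zeros, Weighted-Newton method, Deflation, Order of convergence, Banach spaces

## 1 Introduction

Let $E$ be a real Banach space and let $x^*$ be a zero of an analytic map $f$ from an open subset of $E$ into $E$. Ouarit, Souissi and Ziani [14] considered the weighted-Newton iteration

$$x^{k+1}=x^k-f'(x^k)^{-1}G(x^k)f(x^k). \tag{1}$$

For invertible $f'(x^*)$, they showed that (1) has order $n$ if $[(G-iI)f]^{(i)}(x^*)=0$ for $1\le i<n$. They constructed such weights for $n=3,4$ from first derivatives.

**Remark 1.1** These conditions keep a meaning when $f'(x^*)$ is singular. At a scalar zero of multiplicity $\mu$, those with $i<\mu$ are empty, and the next one says that $G(x^*)=\mu$. This is Schröder's weight [15]. It doubles the accuracy with one evaluation of $f$ and $f'$, whatever the multiplicity.

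We ask how much of this survives for systems. Let $D(\mu)$ be the worst-case number of evaluations of $(f,f')$ that the best deterministic method needs per doubling, at zeros of multiplicity at most $\mu$ where $f'(x^*)$ is Fredholm of index zero. The precise definition is in section 2. We prove that, for large $\mu$ and with absolute constants $c,C>0$,

$$\exp\big(c(\log\mu)^{1/3}\big)\le D(\mu)\le\exp\big(C\sqrt{\log\mu}\,\log\log\mu\big). \tag{2}$$

If the corank is $d$ and $\|f(x)\|$ is bounded below by a multiple of $\|x-x^*\|^m$, the same construction costs $(2d\log_2m)^{O(\log m)}$. This is quasi-polynomial in $d$ and $m$, while a Taylor polynomial of degree $m$ has $\binom{d+m}{d}$ coefficients. The upper bounds are local and asymptotic and assume exact arithmetic. The lower bound covers every iteration (1) whose weight is computed from values of $f$ and $f'$.

Fast methods are known under special hypotheses, such as corank one [5, 9], termination of deflation after one step [12], or the conditions of Kravanja and Haegemans [10]. General zeros are treated by deflation [6, 7, 13]. The algorithm of [13] takes up to $\mu-1$ steps, each of which may double the system, and that of [7] introduces a number of unknowns quadratic in $\mu$. The closest complexity result is due to Lecerf [11], who obtains quadratic convergence in an $\mathfrak m$-adic setting with an overhead of about $\mu^2$. We know of no published bound below a power of $\mu$ for arbitrary corank.

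Several ideas below come from elsewhere. The size functions of section 2 are modelled on the coefficient ideals and weighted centres of resolution of singularities [1, 8]. Stopping a Schröder-type iteration at the scale of a cluster appears in [5]. Lower bounds by analytic perturbations that preserve earlier observations go back to Brent, Winograd and Wolfe [2], and are used in Colbrook's proof of the Kung–Traub conjecture [3].

The main difficulty is that the corank can be as large as $\log_2\mu$. Eliminating one variable per level of a recursion would therefore cost a power of $\mu$. We sample along cusps $s\mapsto z+s^2u+s^3\xi$, which lets a single level eliminate enough variables to raise a lower bound for the order of vanishing by a fixed factor. Only $O(\sqrt{\log\mu})$ levels can then occur.

Section 2 sets up these levels and bounds their number. Section 3 constructs them. Section 4 turns them into an iterative method, and section 5 proves the lower bound.

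## 2 General framework

Write $E=E_0\times\mathbb R^d$ with $d\ge1$, $x=(w,y)$ and $f=(f_0,f_1)$. Assume that $\partial_wf_0(x^*)$ is invertible and that $\dim\ker f'(x^*)=d$. Every Fredholm derivative of index zero and corank $d$ has this form after linear changes in the source and the target. In the analysis we put the origin at $x^*$.

Let $\psi$ be the implicit function with $f_0(\psi(y),y)=0$, and set

$$h(y)=f_1(\psi(y),y),\qquad g=h_1^2+\dots+h_d^2.$$

The multiplicity of $x^*$ is $\dim\mathbb R\{y\}/(h)$. For an integer $m\ge2$ and $2\le\mu\le\infty$, let $\mathcal F(E_0,d,m,\mu)$ be the class of such zeros that have multiplicity at most $\mu$ and satisfy

$$\|x-x^*\|^m=O(\|f(x)\|)\quad\text{as }x\to x^*. \tag{3}$$

If $\mu$ is finite, then $(h)$ contains all monomials of degree $\mu$, so (3) holds with $m=\mu$. Moreover $2^d\le\mu$, because the multiplicity is at least the product of the orders of the $h_i$ [4, Corollary 12.4].

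A *method* starts from a point $x^0$ and evaluates $(f,f')$ at successive points, each chosen deterministically from the previous data. Let $e_r$ be the least distance to $x^*$ among the first $r$ points. The method has *doubling cost* at most $D$ on a class if, for every member and every $x^0$ close enough to $x^*$, there is $c>0$ with

$$e_r\le\exp(-c\,2^{r/D})\quad\text{for all large }r.$$

We define $D(\mu)$ as the supremum, over $E_0$ and $d$, of the infimum of the doubling costs on $\mathcal F(E_0,d,\mu,\mu)$.

In error estimates, the constants in $O(\cdot)$ may depend on $f$. In operation counts they are absolute. Germs are extended to complex arguments when needed. We fix

$$L=d\big(\lceil\log_{5/4}m\rceil+3\big),\quad Q=25Ld^3,\quad\theta=1-\frac1Q,\quad\kappa=\theta^L,\quad\gamma=1-\frac1{25d}.$$

Bernoulli's inequality gives $\kappa^{d^2}\ge\gamma$ and $\gamma^d\ge24/25$.

**Towers.** Put $d_0=d$. Level $l\ge1$ of a *tower* consists of the following real analytic germs and finite data:

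- a submersion $F_l:(\mathbb R^{d_{l-1}},0)\to(\mathbb R^{c_l},0)$ with $c_l\ge1$;
- the parametrization $q_l$ of $F_l^{-1}(0)$ as a graph over $d_l=d_{l-1}-c_l$ of the coordinates;
- square matrices $\Pi_{l,a}(z)$ of size $d_{l-1}$, for $0\le a\le c_l$;
- finitely many probes, defined next.

A *pattern* of level $l$ is a list $\pi=(a_j,t_j)_{1\le j\le l}$ of indices $0\le a_j\le c_j$ and exponents $t_j>0$, with $t_l=1$. Given $y_l\in\mathbb C^{d_l}$ and offsets $\zeta_j=(v_j,\xi_j)$, define

$$y_{j-1}=q_j(y_j)+\Pi_{j,a_j}(q_j(y_j))\,v_j+\xi_j,\qquad j=l,\dots,1, \tag{4}$$

$$g_\pi(\zeta;y_l)=g(y_0)=\sum_\alpha g_{\pi,\alpha}(y_l)\,\zeta^\alpha .$$

Give $v_j$ the weight $t_j$ and $\xi_j$ the weight $3t_j/2$, and let $|\alpha|_\pi$ be the weight of $\zeta^\alpha$. An estimate holds *on the box* $B_\pi(R)$ if it holds uniformly for complex $v_j=O(R^{t_j})$ and $\xi_j=O(R^{3t_j/2})$, for any fixed implied constants.

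A *probe* is a pattern together with a number $\nu(\pi)>0$. It describes where $g$ will be sampled and how small it should be there. Level $0$ has one probe, the empty pattern, with $g_\pi=g$ and $\nu=2$.

A *link* from level $l$ to level $i<l$ consists of an exponent $t_i$ and pairs $(a_j,t_j)_{i<j\le l}$. Each probe of level $l$ gives, by truncation, a link to every level $i$ with $1\le i<l$. There is one further link, the *main link*, with $i=l-1$, $t_{l-1}=5/4$ and $(a_l,t_l)=(c_l,1)$.

Fix $\eta\in[\kappa,1]$. The *nodes* of level $l$ are defined recursively. Each probe of level $l$ is a node. Given a link to level $i$ and a node $\pi$ of level $i$, we obtain another node by multiplying $\nu(\pi)$ and the exponents of $\pi$ by $\eta t_i$, and appending the pairs of the link. Thus every node comes from a probe, its *core*, through a chain of links. The nodes account for all samplings made at any depth of the recursion.

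Finally, define the size function

$$\rho_l(y)=\rho_l^\eta(y)=\max|g_{\pi,\alpha}(y)|^{1/(\nu(\pi)-|\alpha|_\pi)}, \tag{5}$$

where $\pi$ runs over the nodes of level $l$ and $|\alpha|_\pi<\nu(\pi)$.

**Lemma 2.1** *As $y\to0$ and $R\to0$, the following are equivalent:*

1. *$\rho_l(y)=O(R)$;*
2. *$g_\pi(\zeta;y)=O(R^{\nu(\pi)})$ on $B_\pi(R)$ for every node $\pi$ of level $l$;*
3. *the estimate in 2 holds for every probe of level $l$, and $\rho_i(y_i)=O(R^{\eta t_i})$ on the box of every link from level $l$ to a level $i$.*

*These properties persist when $\eta$ is decreased. They imply that, for every node $\pi$ of level $l$,*

$$\rho_j(y_j)=O(R^{\eta t_j})\quad\text{on }B_\pi(R),\qquad1\le j\le l. \tag{6}$$

**Proof.** The terms of $g_\pi$ of weight at least $\nu(\pi)$ always sum to $O(R^{\nu(\pi)})$ on the box. So 1 implies 2, and Cauchy's estimates give the converse. Applying this equivalence at level $i$ and scale $R^{\eta t_i}$ shows that 2 is equivalent to 3. Persistence follows from 3 by induction on $l$.

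Estimate (6) is clear for $j=l$, and for probes it is part of 3. Let $\pi$ be obtained through a link to level $i$. If $i<j<l$, that link comes from a probe, and we use the link from the same probe to level $j$. If $j\le i$, we use induction at scale $R^{\eta t_i}$. ∎

Call a tower *admissible* for $\eta$ if, at each level $l$, we have $\rho_l(y)=O(|y|)$ and the exponents of the probes satisfy

$$\kappa^{l(l-j)}\le t_j\le(2m)^{l-j}. \tag{7}$$

Multiplying along a chain of links, we find that the nodes of level $l\le d$ then satisfy

$$\kappa^{(l+1)(l-j)}\le t_j\le(2m)^{l-j},\qquad\eta t_j\ge\gamma\qquad(1\le j\le l). \tag{8}$$

**Lemma 2.2** *In any tower, $|y|^m=O(\rho_l(y))$ for real $y$. An admissible tower with $k$ levels satisfies*

$$k\le\min\big\{d,\ 1+\log_{6/5}m,\ C\sqrt{\log\mu}\big\}$$

*with an absolute constant $C$.*

**Proof.** Put $\iota_l=q_1\circ\dots\circ q_l$. The node obtained from level $0$ through the main links has $\nu=2(5\eta/4)^l\ge2(6/5)^l$. Its coefficient with $\alpha=0$ is $g\circ\iota_l$. Together with (3), this proves the first assertion.

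If the tower is admissible, it also shows that $h\circ\iota_l$ has order at least $r=\lceil(6/5)^l\rceil$. Since $d_l\ge k-l$, we obtain $k\le d$, and (3) gives $(6/5)^{k-1}\le m$.

Composition with the immersion $\iota_l$ maps $\mathbb R\{y_0\}$ onto $\mathbb R\{y_l\}$, and sends $(h)$ to series of order at least $r$. Hence $\mu$ is at least the number of monomials of degree less than $r$ in $k-l$ variables. For $k\ge2$ and $l=\lceil k/2\rceil$, this gives

$$\mu\ge\left(\frac{(6/5)^l}{k-l}\right)^{k-l},$$

and the last bound follows. ∎

## 3 Generating a tower from cusps

Level $0$ alone is admissible for $\eta=1$. Suppose that levels $0,\dots,l-1$ have been built and that $d_{l-1}\ge1$. Assume that they are admissible for a power $\eta$ of $\theta$ with $\eta\ge\theta^{(l-1)L/d}$. Assume also that the exponents of each probe of level $i$ have a common denominator at most $6Q\gamma^{-i}$. We construct level $l$.

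For a projection $\Pi$ of $\mathbb R^{d_{l-1}}$, consider the *cusp box*

$$z=\Pi v+\xi,\qquad v=O(R),\quad\xi=O(R^{3/2}).$$

Let $\tau(\Pi,\eta)$ be the largest $\tau$ such that $\rho^\eta_{l-1}(z)=O(R^\tau)$ on this box. Give $v$ and $\xi$ the weights $1$ and $3/2$. By (5), $\tau(\Pi,\eta)$ is the least of the quotients

$$\frac{\text{weighted order of }g_{\pi,\alpha}(\Pi v+\xi)}{\nu(\pi)-|\alpha|_\pi}. \tag{9}$$

Admissibility and lemma 2.2 give

$$1\le\tau(I,\eta)\le m,\qquad\tau(I,\eta)\le\tau(\Pi,\eta)\le\tau(0,\eta)=\tfrac32\tau(I,\eta).$$

By lemma 2.1, these numbers do not decrease when $\eta$ decreases. After replacing $\eta$ by $\theta\eta$ at most $\log_{5/4}m$ times, we may therefore assume that

$$\tau(I,\theta\eta)<\tfrac54\tau_0,\qquad\text{where }\tau_0=\tau(I,\eta). \tag{10}$$

The next lemma finds a probe that detects the directions in the range of $\Pi$ and whose exponents have a small denominator.

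**Lemma 3.1** *Suppose that $\tau=\tau(\Pi,\theta\eta)<\frac54\tau_0$. Then there are a node $\pi$ of level $l-1$ for $\theta\eta$, an integer $1\le p\le6Q\gamma^{-l}$, and exponents $t'_1,\dots,t'_{l-1}\in p^{-1}\mathbb Z$ satisfying (7), with the following properties. Give $\zeta_j$ the weights $(t'_j,3t'_j/2)$ and $(v,\xi)$ the weights $(1,3/2)$. Then:*

*(a) the series $g_\pi(\zeta;\Pi v+\xi)$ has weighted order $\nu\le3m$, and each of its monomials of weight $\nu$ contains a coordinate of $v$;*

*(b) on the corresponding box, $\rho_j^{\theta^3\eta}(y_j)=O(R^{\theta^3\eta t'_j})$ for $1\le j<l$.*

**Proof.** Choose $\pi$ and $\alpha$ attaining the minimum in (9) for $\theta\eta$. Let $t_j$ be the exponents of $\pi$. Let its core have level $i$ and denominator $p_0$, so that $p_0t_j/t_i$ is an integer for $j\le i$. If $i=0$, put $p_0=t_i=1$.

Let $X$ be the least positive integer multiple of $p_0/(\tau t_i)$ that is at least $3Q$. By (8), $X\le\max\{6Q,p_0/\gamma\}$. Set

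$$p=\lceil X\rceil-1,\qquad\lambda=\frac{\tau X}p,\qquad t'_j=\frac{\lfloor p\lambda t_j\rfloor}p.$$

Then $2Q\le p\le6Q\gamma^{-l}$ and

$$\tau<\lambda\le\tau/\theta\le\tfrac32\tau_0.$$

For $j\le i$ we have $t'_j=\lambda t_j$ exactly. For every $j$ we have $p\lambda t_j\ge Q$, so

$$\theta\lambda t_j\le t'_j\le\lambda t_j. \tag{11}$$

Now (8) at level $l-1$ gives (7) at level $l$.

By the choice of $\alpha$, the series in (a) has a monomial of weight at most

$$\lambda|\alpha|_\pi+\tau\big(\nu(\pi)-|\alpha|_\pi\big)<\lambda\nu(\pi). \tag{12}$$

We show that all monomials free of $v$ have weight at least $\lambda\nu(\pi)$. Suppose that $\pi$ is obtained from its core through $b$ links. Let $\bar\pi$, with exponents $\bar t_j$, be the node obtained through the same links for the parameter $\eta$. Then $\nu(\pi)=\theta^b\nu(\bar\pi)$, and

$$t_j=\theta^b\bar t_j\quad(j\le i),\qquad t_j\ge\theta^{b-1}\bar t_j\quad(j>i).$$

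Consequently $t'_j\ge\lambda\theta^b\bar t_j$ for every $j$. Since $\lambda\theta^b\le\tau(0,\eta)$, lemma 2.1 applied to $\bar\pi$ at scale $R^{\lambda\theta^b}$ gives

$$g_\pi(\zeta;\xi)=O(R^{\lambda\nu(\pi)})$$

on the new box. This proves the claim, and with (12) it shows that every monomial of least weight involves $v$. By (3), $g_\pi(0;\xi)$ has a monomial of degree at most $2m$, so $\nu\le3m$. Thus (a) holds.

For (b), we have $\rho_{l-1}^{\theta\eta}(\Pi v+\xi)=O(R^{\theta\tau})$, and (11) places $\zeta$ in $B_\pi(R^{\theta\tau})$. By (6),

$$\rho_j^{\theta\eta}(y_j)=O(R^{\theta^2\eta\tau t_j}).$$

Since $\tau t_j\ge\theta t'_j$, assertion (b) follows from lemma 2.1. ∎

We now produce the equations of level $l$ one at a time. Start with $\Pi_{l,0}=I$. Suppose that $\Pi_{l,a}(z)$ has been defined and that $\Pi=\Pi_{l,a}(0)$ satisfies the hypothesis of lemma 3.1. The new probe has the indices of $\pi$ followed by $a$, the exponents $(t'_1,\dots,t'_{l-1},1)$, and the number $\nu$.

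Let $P$ be the part of weight $\nu$ of $g_\pi(\zeta;\Pi v+\xi)$. By (a), the polynomial $v\cdot\nabla_vP$ is nonzero, and its degree is at most $4m$. Choose a point $(\zeta^0,v^0,\xi^0)$ with coordinates in $\{0,\dots,4m\}$ at which it does not vanish. Put

$$\zeta_j(s)=\big(s^{2pt'_j}v_j^0,\ s^{3pt'_j}\xi_j^0\big),\qquad H(s,z,u)=g_\pi\big(\zeta(s);\,z+s^{2p}u+s^{3p}\xi^0\big). \tag{13}$$

The number $J=2p\nu$ is an integer, and $J\ge2p$. Let $A(z,u)$ be the coefficient of $s^{J-2p}$ in $H$. Define

$$u_a(z)=\Pi_{l,a}(z)v^0,\qquad F_{l,a}(z)=A(z,u_a(z)),\qquad\omega_a(z)=(\partial_zA)(z,u_a(z)),$$

$$\Pi_{l,a+1}=\Big(I-\frac{u_a\,\omega_a}{\omega_au_a}\Big)\Pi_{l,a}. \tag{14}$$

The row vector $\omega_a$ is a derivative with $u$ held fixed. Thus no step of (14) differentiates the earlier steps of the same level, and their costs will add instead of multiplying. The next lemma shows that nothing is lost by this omission.

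**Lemma 3.2** *We have $F_{l,a}(0)=0$, $F_{l,a}'(0)=\omega_a(0)$ and $\omega_a(0)u_a(0)\ne0$.*

**Proof.** The series $H(s,0,u_a(0))$ has order at least $J$, which gives the first equality.

Differentiation with respect to $\xi$ lowers weights by $3/2$. Hence $\partial_zH(s,0,u_a(0))$ has order at least $J-3p$. Since $\partial_uH=s^{2p}\partial_zH$, the series $\partial_uH(s,0,u_a(0))$ has order at least $J-p$. Its coefficient of $s^{J-2p}$ therefore vanishes. So $\partial_uA(0,u_a(0))=0$, which gives the second equality.

Finally, $\omega_a(0)u_a(0)$ is the coefficient of $s^J$ in $s^{2p}\partial_zH(s,0,u_a(0))\,\Pi v^0$. It equals $(v\cdot\nabla_vP)(\zeta^0,v^0,\xi^0)\ne0$. ∎

Let $Y_a$ be the range of $\Pi_{l,a}(0)$. By lemma 3.2, formula (14) defines an analytic projection and $Y_{a+1}=Y_a\cap\ker\omega_a(0)$ has dimension $\dim Y_a-1$. We stop at the first index $c_l$ with

$$\tau(\Pi_{l,c_l}(0),\theta\eta)\ge\tfrac54\tau_0. \tag{15}$$

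This index exists because $\tau(0,\theta\eta)\ge\frac32\tau_0$, and it is positive by (10). The map $F_l=(F_{l,a})_{a<c_l}$ is a submersion whose zero set has tangent space $Y_{c_l}$. Choose coordinates over which this set is a graph, and let $q_l$ be its parametrization.

It remains to check that $\rho_l^{\theta^3\eta}(y)=O(|y|)$. Let $y=O(R)$, $v=O(R)$ and $\xi=O(R^{3/2})$. Since $q_l'(0)y\in Y_{c_l}\subset Y_a$,

$$q_l(y)+\Pi_{l,a}(q_l(y))v+\xi=\Pi_{l,a}(0)\big(v+q_l'(0)y\big)+O(R^{3/2}).$$

This point lies in the cusp box of $\Pi_{l,a}(0)$. Condition 3 of lemma 2.1 therefore holds: for the probes by lemma 3.1(a), for their links by lemma 3.1(b), and for the main link by (15).

The earlier levels remain admissible for $\theta^3\eta$. In total, $\eta$ has been multiplied by $\theta$ at most $L/d$ times, so the induction continues. We obtain the following result.

**Theorem 3.3** *Every member of $\mathcal F(E_0,d,m,\mu)$ has a tower with $d_k=0$ that is admissible for some $\eta\in\{1,\theta,\dots,\theta^L\}$. Its equations and projections are given by (13) and (14), with $p\le7Q$ and $\nu\le3m$.*

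## 4 Generating the iterative method

Fix the tower of theorem 3.3. Suppose that we know a point $x$ and a small number $\varepsilon$ with $x-x^*=O(\varepsilon)$. Put

$$\Lambda=2d\log_2m,\qquad\varepsilon_l=\varepsilon^{4^{l-k}},\qquad N_k=4,\qquad N_{l-1}=2+\lceil\gamma^{-2}(N_l+2)\rceil.$$

Since $\gamma^d\ge24/25$, all the $N_l$ are at most an absolute multiple of $d$. Call $(l,y,R)$ *valid* if $y$ is real and

$$y=O(\varepsilon_l),\qquad\rho_l(y)=O(R),\qquad\varepsilon^{(2m)^{k-l}}\le R\le\varepsilon_l.$$

**Lemma 4.1** *For a valid triple with $l\ge1$, one can compute $q_l(y)$ and all the $\Pi_{l,a}(q_l(y))$ with error $O(R^{N_l})$. This takes at most $\Lambda^{Cl}$ evaluations, all at distance $O(\varepsilon_0)$ from $x^*$, where $C$ is absolute.*

**Proof.** We use induction on $l$. Let $R\le S\le\varepsilon_l^{1/2}$ and $z=q_l(y)+O(S^2)$.

*Step 1: computing $A$.* Fix a probe of level $l$ with last index $a$, exponents $t_j$, and data $p,\nu,J$. Let $u=u_a(z)+O(S^2)$. The argument of $g_\pi$ in (13) has the form (4) with

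$$v_l=s^{2p}v^0,\qquad\xi_l=s^{3p}\xi^0+O(S^2).$$

Put $r=S^{1/(2p)}$. By lemma 2.1, $H(s,z,u)=O(r^J)$ for $|s|\le r$. Its Taylor coefficients thus satisfy $H_{J-i}=O(r^i)$ for $i\ge0$.

Take $\sigma=r^\gamma$ and $M=50dp(N_l+2)$. At the points $s=\sigma,2\sigma,\dots,(2M+1)\sigma$,

$$s^{-J}H(s,z,u)=\sum_{|i|\le M}H_{J+i}s^i+O\big((r/\sigma)^M+\sigma^M\big), \tag{16}$$

where coefficients of negative index are zero. The remainder is $O(S^{N_l+2})$. A fixed Vandermonde system then recovers $A=H_{J-2p}$ with error $O(S^{N_l+2})$, provided that the left sides of (16) are known with this accuracy.

To obtain one such value, put $T=S^\gamma=\sigma^{2p}$ and descend through (4). At level $j=l-1,\dots,1$, use the induction hypothesis for $(j,y_j,T^{\eta t_j})$. The computed point is the exact result of (4) with $\xi_j$ changed by

$$O(T^{\eta t_jN_j})=O\big(T^{3t_j/2}\,T^{\gamma(N_j-2)}\big), \tag{17}$$

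where (8) was used. The computed offsets therefore stay in the box of the probe at scale $T$.

Each of these calls is valid. Lemma 2.1 gives $\rho_j(y_j)=O(T^{\eta t_j})$. The other conditions follow from

$$y_j=O(T^\gamma+\varepsilon_l),\qquad R^{(2m)^{l-j}}\le T^{\eta t_j}\le T^\gamma\le\varepsilon_{l-1}.$$

On this box the function is $O(T^\nu)$. By Cauchy's estimates and (17), the resulting error in $s^{-J}H$ is

$$O\big(S^{\gamma^2(N_{l-1}-2)}\big)=O(S^{N_l+2}).$$

It remains to evaluate $g(y_0)$ with error $O(S^{3m+N_0})$. We apply Newton's method to $f_0(\cdot,y_0)=0$, starting from the $w$-component of $x$. The initial error is $O(\varepsilon_0)$, so $\Lambda^{O(1)}$ steps suffice.

*Step 2: computing $F_l$.* The function $A$ is analytic in a fixed neighbourhood. Difference formulas with $N_l+1$ nodes and spacing $S^2$ therefore give $\partial_zA$ with error $O(S^{N_l})$. The formulas (14) are analytic, and their denominators are bounded away from zero. Taking $a=0,1,\dots$ in turn, we obtain $F_l(z)$ and all the $\Pi_{l,a}(z)$ with error $O(S^{N_l})$.

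*Step 3: solving $F_l=0$.* Keep the coordinates $y$ fixed and apply Newton's method to the other $c_l$ coordinates. Approximate the Jacobian by differences with spacing $S^2$. As $N_l\ge4$, one step turns an error $\delta=O(S^2)$ into $O(S^2\delta+S^{N_l})$.

Start from the corresponding coordinates of $x$, with $S=\varepsilon_l^{1/2}$. After each step replace $S$ by $\max\{S^2,R\}$. When $S=R$, take $N_l$ more steps, and then compute the projections by step 2. The final error is $O(R^{N_l})$.

The lower bound on $R$ shows that there are $\Lambda^{O(1)}$ Newton steps. Each makes $\Lambda^{O(1)}$ calls to lower levels and $\Lambda^{O(1)}$ evaluations of $g$. Since $\Lambda\ge2$, the count $\Lambda^{Cl}$ follows. ∎

**Theorem 4.2** *There is an absolute constant $C$ such that each class $\mathcal F(E_0,d,m,\mu)$ admits a method with doubling cost at most*

$$(2d\log_2m)^{\,C\min\{d,\ \log_2m,\ \sqrt{\log_2\mu}\}}.$$

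**Proof.** Let $y_k$ be the single point of $\mathbb R^0$. For $l=k,\dots,1$, apply lemma 4.1 to $(l,y_l,\varepsilon)$, and let $y_{l-1}$ be the computed value of $q_l(y_l)$. By induction $y_l=O(\varepsilon^4)$, so admissibility makes each triple valid. Two Newton steps for $w$ then give a point with error $O(\varepsilon^4)$.

A *cycle* starts from $x$ with $\varepsilon=\|f(x)\|^{1/m}$, which is permitted by (3). It performs the preceding step $\lceil\log_4(m^2+1)\rceil$ times, with parameters $\varepsilon,\varepsilon^4,\dots$. Its output $x^+$ has error $O(\varepsilon^{m^2+1})$. Hence, for $x$ close enough to $x^*$,

$$\|f(x^+)\|\le\|f(x)\|^m, \tag{18}$$

and all points of the cycle lie within $\varepsilon^{4^{-d-1}}$ of $x$. If $f(x)=0$, the method simply stays at $x$.

The cycle does not use the position of $x^*$. Besides evaluations, it uses $k$, the $c_l$, the choices of coordinates, $\eta$, the probes, their denominators and the points $(\zeta^0,v^0,\xi^0)$. By (7), theorem 3.3 and lemma 2.2, these data belong to a finite list that depends only on $d,m,\mu$. We retain only entries obeying those bounds, so all candidate cycles obey the same evaluation count.

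The method tries the entries in order. It rejects a cycle if an operation is undefined, if a requested point is farther than $\varepsilon^{4^{-d-1}}$ from $x$, or if (18) fails. After a rejection it keeps $x$ and passes to the next entry. After an acceptance it continues from $x^+$ with the same entry.

For $x^0$ close enough to $x^*$, the two tests and (3) keep all accepted points close to $x^*$. A correct entry is then never rejected, so there are only finitely many rejections. Each accepted cycle multiplies $\log(1/\|f(x)\|)$ by at least $m$, using $\Lambda^{O(k)}\log_2m$ evaluations. By (3), the doubling cost is $\Lambda^{O(k)}$. Lemma 2.2 completes the proof. ∎

**Remark 4.3** In finite dimension the splitting need not be supplied, since the choices of regular coordinates and equations can be added to the list. Holomorphic systems are covered as real systems with corank $2d$ and multiplicity $\mu^2$. The list is very long, and we estimate neither the radius of convergence nor the effect of rounding. Theorem 4.2 is a complexity statement, and no numerical performance is claimed.

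## 5 A lower bound for all methods

The notation of this section is independent of sections 3 and 4. Fix $n\ge2$ and put

$$N=2^{n-1},\qquad K=2^{4n+13},\qquad m_j=K^j,\qquad\Omega=(-1/8,1/8)^n.$$

Let $\mathcal A$ be the Banach algebra of real power series in $x_1,\dots,x_n$, normed by the sum of the absolute values of the coefficients. We consider systems

$$f=UZ,\qquad Z_j=z_j^{m_j},\qquad z_j=x_j-\phi_j(x_{j+1},\dots,x_n). \tag{19}$$

Here $\phi_j\in\mathcal A$ has norm at most $1/16$, $\phi_n$ is constant, and $U$ is a matrix over $\mathcal A$ with $\|U-I\|\le1/2$ in the row-sum norm. Such a system has exactly one zero in $\Omega$. It has corank $n$ and multiplicity $K^{n(n+1)/2}$, and satisfies (3) with $m=K^n$.

For $a\in\Omega$ put $\ell_j(a)=\log(1/|z_j(a)|)\ge\log4$. We shall keep a finite list of points. Each point $a$ has a *label* $i(a)\in\{1,\dots,n\}$ and a finite *depth* $\ell(a)=\ell_{i(a)}(a)$.

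The following lemma moves the hypersurface $z_j=0$ without changing the data on the list. At points with smaller labels, the change is absorbed in $U$.

**Lemma 5.1** *Fix $j$. If $j\ge2$, let $X$ consist of the listed points with label less than $j$, and suppose that there are at most $N$ of them. If $j=1$, let $X$ consist of one additional point of $\Omega$. Suppose that $S$ is large enough in terms of $n$ and that*

$$\sum_{i(a)\ge j}\ell(a)\le S,\qquad\sum_{i(a)<j}m_{i(a)}\ell(a)\le\frac{m_jS}{16}. \tag{20}$$

*Then $\phi_j$ and $U$ can be changed by at most $e^{-2S}$ in norm so that:*

*(a) $f$ and $f'$ are unchanged at all listed points;*

*(b) the depths of the points with label $j$ increase by at most $1$ in total;*

*(c) every $a\in X$ satisfies either $\ell_j(a)\le30(N+1)S$, or $\ell_{i(b)}(a)\le\ell(b)+1$ for a listed point $b$ with $i(b)>j$.*

**Proof.** In this proof $C$ depends only on $n$. Divide the list into three parts. The part $A_+$ contains the labels greater than $j$. The part $A_0$ contains the label $j$, together with the points of smaller label for which $\ell_j\le S$. The remainder is $A_-$. Put $S'=(N+1)S$, so that $\sum_{A_0}\ell_j\le S'$.

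Define

$$B=\prod_{b\in A_+}\Big(1-\frac{z_{i(b)}}{z_{i(b)}(b)}\Big)^2,\qquad t=z_j-\delta B,\qquad0\le\delta\le e^{-20S'}.$$

The series $B$ depends only on $x_{j+1},\dots,x_n$, and $t$ will be the new $z_j$. Since $\|z_i\|\le2$ and $1+2e^\ell\le e^{2\ell}$ for $\ell\ge\log4$, we have $\|B\|\le e^{4S}$.

On $A_0$ we have $|t/z_j-1|\le e^{-15S'}$, and $A_0$ has at most $S'$ points. This proves (b), and it proves (c) for the points of $X$ in $A_0$.

Let $a\in X$ fail the second alternative of (c). Then $|z_{i(b)}(a)|\le|z_{i(b)}(b)|/2$ for all $b\in A_+$, so $B(a)\ge4^{-|A_+|}\ge e^{-S}$. The values of $\delta$ with $|t(a)|<e^{-30S'}$ thus lie in an interval of length at most $2e^{-29S'}$. We choose $\delta$ outside these at most $N$ intervals, which proves (c).

It remains to change $U$. Write

$$\omega=\prod_{a\in A_0}\Big(1-\frac t{t(a)}\Big)^2=1-t\chi.$$

As above, $\|\omega\|,\|\chi\|\le e^{5S'}$. Then

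$$z_j=\alpha t+\beta,\qquad\alpha=1+\delta B\chi,\qquad\beta=\delta B\omega,$$

with $\|\alpha-1\|,\|\beta\|\le e^{-11S'}$. The series $\beta$ vanishes to second order on $A_+\cup A_0$.

Let $r_p(t)$ be the remainder of $t^p$ on division by $\prod_{a\in A_-}(t-t(a))^2$. It has degree less than $2N$, and its coefficient of $t^i$ is homogeneous of degree $p-i$ in the numbers $t(a)$. These numbers are at most $2e^{-S}$ in modulus. Hence $\|r_p(t)\|\le Ce^{-(p-2N)S}$ for $p\le m_j$. The series

$$\Sigma=\sum_{i=1}^{m_j}\binom{m_j}i\beta^i\alpha^{m_j-i}r_{m_j-i}(t)$$

therefore has norm at most $Ce^{-(m_j-2N)S}$. It is a multiple of $\beta$. The difference $Z_j-\alpha^{m_j}t^{m_j}-\Sigma$ is a multiple of $\beta\prod_{A_-}(t-t(a))^2$, so it vanishes to second order on the whole list.

Finally, expand

$$\prod_{a\in A_-}\Big(1-\frac{Z_{i(a)}}{Z_{i(a)}(a)}\Big)^2=1-\sum_{i<j}c_iZ_i.$$

By (20), we can take $\|c_i\|\le Ce^{m_jS/8}$. The product of this expression with $\Sigma$ also vanishes to second order on the whole list. Thus

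$$Z_j\quad\text{and}\quad\alpha^{m_j}t^{m_j}+\sum_{i<j}\Sigma c_iZ_i$$

have the same values and first derivatives there. Since $N\le m_j/8$, we have $\|\Sigma c_i\|\le Ce^{-m_jS/2}$.

Let $\tilde Z$ be $Z$ with $Z_j$ replaced by $t^{m_j}$. We have found a matrix $V$ with $\|V-I\|\le Ce^{-3S}$ such that $Z$ and $V\tilde Z$ have the same data on the list. Replacing $U$ by $UV$ proves (a). ∎

We call this change a *move at level $j$*. After the move, each point of $X$ receives the label $j$ or $i(b)$, according to the alternative that holds in (c).

**Theorem 5.2** *Every method has doubling cost at least $2^{n-1}/(3n+6)$ on the class of systems (19).*

**Proof.** Start with $\phi_j=0$ and $U=I$. We first describe how to answer an arbitrary sequence of queries. A query outside $\Omega$ receives a fixed answer and is listed as the point $0$.

*Epochs.* Group the queries into epochs of length $N$. Before answering the $r$-th query of an epoch, make a move at level $1$ with that query as the additional point. Answer it with the current $f$ and add it to the list. Then make a move at each level $j=2,\dots,n$ for which $2^{j-1}$ divides $r$, in increasing order. An epoch has fewer than $2N$ moves, and at its end all labels equal $n$.

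Suppose that the total depth at the start of an epoch is at most $W$, where $W\ge2N$ is large. Put $\Gamma=120N^2$ and introduce counters $D_1=\dots=D_n=W$. A move at level $j$ uses $S=2ND_j$. Afterwards we replace each of $D_1,\dots,D_j$ by $\Gamma D_j$, and add $1$ to the other counters.

The counters always satisfy $D_1\ge\dots\ge D_n\ge W$. The ratio $D_j/D_{j+1}$ is reset to $1$ by a move above level $j$, and is not increased by a move below level $j$. At most two moves at level $j$ occur between resets. Hence

$$D_j\le\Gamma^2D_{j+1}. \tag{21}$$

By lemma 5.1(b) and (c), every point of the current epoch with label $i$ has depth at most $D_i$, as long as the moves are possible. The first sum in (20) is then at most $W+ND_j\le S$. Since $K\ge8\Gamma^2$, inequality (21) bounds the second sum by

$$N\max_{i<j}m_iD_i\le\frac{Nm_jD_j}8=\frac{m_jS}{16}.$$

So every move is possible.

Before the last move, $D_n\le2W$. After it, the total depth is at most

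$$W+1+2N\Gamma W\le2^{3n+6}W.$$

Thus after $s$ epochs we may take $W=W_s=2^{(3n+6)s}W_0$.

*The limit.* For large $W_0$, the changes have a small finite sum. They converge in $\mathcal A$ to a system (19) that agrees with every answer given.

At the end of epoch $s$, all listed points satisfy $|z_n|\ge e^{-W_s}$. The later changes of the constant $\phi_n$ total at most $e^{-W_s}/2$. Since $x_n^*=\phi_n$, each of the first $T$ queries $a$ satisfies

$$\log\frac1{\|a-x^*\|}\le1+W_0\,2^{(3n+6)(T/N+1)}. \tag{22}$$

*Starting points.* The neighbourhood of convergence may depend on $f$, so we interleave infinitely many runs of the method. Divide time into stages, each devoted to one run, with every run receiving infinitely many stages. Let stage $s$ be at least $s$ times as long as all earlier stages together. Start each new run at the zero of the current system. These starting points tend to $x^*$.

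Suppose that the doubling cost is at most $D$, and fix a run that starts close enough to $x^*$. At the end of one of its stages, numbered $s$, it has made $r\ge Ts/(s+1)$ of the $T$ queries. Compare $e_r\le\exp(-c2^{r/D})$ with (22) and let $s\to\infty$. This gives $1/D\le(3n+6)/N$. ∎

**Theorem 5.3** *The inequalities (2) hold for all sufficiently large $\mu$.*

**Proof.** For the upper bound, use theorem 4.2 with $m=\mu$ and $d\le\log_2\mu$. For the lower bound, use theorem 5.2 with the largest $n$ such that $(4n+13)n(n+1)/2\le\log_2\mu$. ∎

**Remark 5.4** The two bounds show that the cost grows faster than every power of $\log\mu$ and more slowly than every positive power of $\mu$. They do not determine the exponent of $\log\mu$ in (2), which remains between $1/3$ and $1/2$.

## References

[1] D. Abramovich, M. Temkin and J. Włodarczyk, Functorial embedded resolution via weighted blowings up, *Algebra Number Theory* 18 (2024).

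[2] R. P. Brent, S. Winograd and P. Wolfe, Optimal iterative processes for root-finding, *Numer. Math.* 20 (1973), 327–341.

[3] M. J. Colbrook, Adversarial Wronskians: A proof of the Kung–Traub conjecture, arXiv:2610.40660 (2026).

[4] W. Fulton, *Intersection Theory*, 2nd ed., Springer, 1998.

[5] M. Giusti, G. Lecerf, B. Salvy and J.-C. Yakoubsohn, On location and approximation of clusters of zeros: case of embedding dimension one, *Found. Comput. Math.* 7 (2007).

[6] M. Giusti and J.-C. Yakoubsohn, Numerical approximation of multiple isolated roots of analytic systems, arXiv:1707.06301.

[7] J. D. Hauenstein, B. Mourrain and A. Szanto, Certifying isolated singular points and their multiplicity structure, arXiv:1501.05083.

[8] H. Hironaka, Idealistic exponents of singularity, in *Algebraic Geometry*, Johns Hopkins University Press, 1977, 52–125.

[9] M. Karapetyants, V. Kolmogorov and J. Zapata, A superlinear arclength endgame for corank-one singular polynomial systems, arXiv:2607.06329 (2026).

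[10] P. Kravanja and A. Haegemans, A modification of Newton's method for analytic mappings having multiple zeros, *Computing* 62 (1999), 129–145.

[11] G. Lecerf, Quadratic Newton iteration for systems with multiplicity, *Found. Comput. Math.* 2 (2002), 247–293.

[12] K. Lee, N. Li and L. Zhi, Two-step Newton's method for deflation-one singular zeros of analytic systems, arXiv:2305.10803.

[13] A. Leykin, J. Verschelde and A. Zhao, Newton's method with deflation for isolated singularities of polynomial systems, *Theoret. Comput. Sci.* 359 (2006), 111–122.

[14] M. Ouarit, A. Souissi and M. Ziani, A constructive approach for generating weighted-Newton methods for solving nonlinear systems in Banach spaces, 2014.

[15] E. Schröder, Ueber unendlich viele Algorithmen zur Auflösung der Gleichungen, *Math. Ann.* 2 (1870), 317–365.
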